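\documentclass[a4paper,UKenglish]{lipics-v2021}

\title{Model Checking Quality in Hyperproperties by Rounding}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Hyperlogics, Discounting, Quantitative verification}
\hideLIPIcs
\nolinenumbers

\usepackage{stmaryrd,xspace}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathbb W}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Traces}{\mathbb T}
\newcommand{\HLprop}{\ensuremath{\mathrm{HyperLTL}_{\mathrm{prop}}}\xspace}
\newcommand{\HLtemp}{\ensuremath{\mathrm{HyperLTL}_{\mathrm{temp}}}\xspace}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\rd}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\X}{\mathbf X}
\DeclareMathOperator{\F}{\mathbf F}
\DeclareMathOperator{\G}{\mathbf G}
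\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\tick}{\mathrm{tick}}
\newcommand{\same}{\mathrm{same}}
\newcommand{\dummy}{\mathrm{dummy}}

\begin{document}
\maketitle

\begin{abstract}
Graepler, Monmege and Talbot extended HyperLTL with discounting, so that a formula takes a value in $[0,1]$ on a finite weighted Kripke structure. For computable rational discounting sequences, they showed that this value can be compared with a rational threshold, under the promise that the two differ. We give a short proof of their theorem. The formula is rewritten into a Boolean HyperLTL formula with the same quantifier prefix, and one structural induction shows that the rewriting is correct. A second induction removes the promise under the same assumptions. This covers the fragments that they decide exactly, and answers their question on exact model checking of the whole logic.
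\end{abstract}

\section{Introduction}

Many security requirements constrain the way several executions of a system relate to each other. The logic HyperLTL~\cite{CFK14} expresses such \emph{hyperproperties} by placing trace quantifiers in front of an LTL formula, and its model checking problem is decidable. For instance, non-inference is written
\[\forall\pi\,\exists\pi'\quad \G\dummy(\pi')\land\G\same(\pi,\pi'),\]
where $\dummy(\pi')$ says that $\pi'$ currently carries no secret, and $\same(\pi,\pi')$ that the two traces currently show the same public information.

A Boolean verdict does not distinguish an immediate leak from one that takes a million steps. Graepler, Monmege and Talbot~\cite{GMT,GMTlong} therefore lifted to HyperLTL the two notions of quality that Almagor, Boker and Kupferman~\cite{ABK14,ABK16} had developed for LTL. In the resulting logics, a formula has a value in $[0,1]$ on a finite weighted Kripke structure. The logic \HLprop allows numerical functions as connectives, and each of its formulas takes finitely many values over a given finite set of weights. The logic \HLtemp discounts late events by computable rational sequences. Its formulas can take infinitely many values, which makes it the harder of the two.

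The central theorem of~\cite{GMTlong} is that one can decide whether the value of a \HLtemp formula is above or below a rational threshold, given the \emph{promise} that it is not equal to the threshold. Its proof has three layers. It starts from the automata of~\cite{ABK16} for discounted LTL, whose acceptance is guaranteed to be exact only on ultimately periodic traces, or lassos. It then carries these automata through the quantifiers while tracking two semantics, one over all traces and one over lassos. A further induction shows that the two semantics agree.

We prove this theorem in Section~\ref{sec:promise} without any of these layers. Say that a truth value \emph{rounds} a number $x$ at $v$ if it is true when $x>v$ and false when $x<v$. Nothing is required when $x=v$. Thanks to this freedom, rounding is compatible with negation and with arbitrary suprema and infima, attained or not. Trace quantifiers and undiscounted operators can thus be left as they are, and a discounted operator only has to be unfolded finitely many times. What remains is one instance of Boolean HyperLTL model checking with the same quantifier prefix. As in~\cite{GMTlong}, the dependence on this prefix is a tower of exponentials whose height is linear in the alternation depth.

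We also recover the other model checking results of~\cite{GMTlong}. Section~\ref{sec:prop}, which is independent of the sequel, deals with \HLprop, provided the values of its connectives can be effectively compared. Section~\ref{sec:exact} removes the promise for all of \HLtemp. This replaces the separate arguments of~\cite{GMTlong} for the positive, negative and alternation-free fragments. The problem for the whole logic is left open there and, to our knowledge, had not been settled since.

Several ingredients come from earlier work. The way thresholds pass through negation and discounting, including the cut-off when the discount falls below the threshold, is that of the alternating automata of~\cite{ABK14}. It has also been used for strategy logic~\cite{MMP23}. An invariant that ignores the case of equality is familiar from the robust semantics of temporal logics for signals~\cite{FP09}; see~\cite{CHSY26} for a first-order version. Our observation is that this invariant suffices for the promise problem and makes lassos unnecessary. To remove the promise, we adapt the alternating-colour technique of Kupferman, Piterman and Vardi for Prompt-LTL~\cite{KPV09}, a logic whose resemblance to discounting is noted in~\cite{ABK14}. Our colouring is shared by all traces, as in the promptness formulas of~\cite{FHHT20}.

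\section{Preliminaries}

\subparagraph*{Kripke structures}
Fix a finite set $\AP$ of atomic propositions. A \emph{(weighted) Kripke structure} $\K$ consists of a finite directed graph in which every state has a successor, a non-empty set of initial states, a finite set $\W\subset[0,1]$ of weights, and a label in $\W^{\AP}$ for each state. We assume that weights can be effectively compared with rational numbers. A \emph{trace} is a word $t=t[0]\,t[1]\cdots$ in $(\W^{\AP})^\omega$. The traces that label infinite paths from initial states form the non-empty set $\Traces(\K)$.

\subparagraph*{B\"uchi automata}
We use the following textbook facts on non-deterministic B\"uchi automata (NBA); see~\cite{Vardi96}. A classical LTL formula can be translated into an NBA of exponential size. NBA are effectively closed under intersection and projection at polynomial cost, and under complement at exponential cost. Their emptiness is decidable in linear time. An NBA with non-empty language accepts a \emph{lasso}, that is, an ultimately periodic word.

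\subparagraph*{HyperLTL}
Formulas are generated by the grammar
\[\psi::=\exists\pi\,\psi\mid\forall\pi\,\psi\mid\phi
\qquad\qquad
\phi::=\true\mid p_\pi\mid\neg\phi\mid\phi\lor\phi\mid\X\phi\mid\phi\U\phi\]
where $p\in\AP$ and $\pi$ is a trace variable. The operators $\land$, $\F$ and $\G$ are derived as usual, and an empty disjunction stands for $\neg\true$. The \emph{alternation depth} of a formula is the number of changes between $\exists$ and $\forall$ in its prefix.

Given $\K$, an assignment $\Pi$ of traces to the free variables, and a position $n\in\N$, the value of a formula is defined by
\begin{align*}
\sem{\true}(\Pi,n)&=1 &
\sem{p_\pi}(\Pi,n)&=\Pi(\pi)[n](p)\\
\sem{\neg\phi}(\Pi,n)&=1-\sem\phi(\Pi,n) &
\sem{\X\phi}(\Pi,n)&=\sem\phi(\Pi,n+1)\\
\sem{\phi_1\lor\phi_2}(\Pi,n)&=\max\{x_0,y_0\} &
\sem{\phi_1\U\phi_2}(\Pi,n)&=\sup_{i\ge0}\min\{x_0,\dots,x_{i-1},y_i\}\\
\sem{\exists\pi\,\psi}(\Pi,n)&=\sup_{t}\sem\psi(\Pi[\pi\mapsto t],n) &
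\sem{\forall\pi\,\psi}(\Pi,n)&=\inf_{t}\sem\psi(\Pi[\pi\mapsto t],n)
\end{align*}
where $t$ ranges over $\Traces(\K)$ and, here and throughout,
\[x_i=\sem{\phi_1}(\Pi,n+i),\qquad y_i=\sem{\phi_2}(\Pi,n+i).\]
For a closed formula $\psi$, we write $\sem\psi_\K$ for its value at position $0$. Exchanging $\exists$ with $\forall$ and negating the quantifier-free part gives the \emph{dual} of $\psi$, whose value is $1-\sem\psi_\K$.

\subparagraph*{Boolean formulas}
A \emph{Boolean formula} has the same syntax, except that the atoms $p_\pi$ are replaced by tests $(p_\pi>v)$ or $(p_\pi\ge v)$, with value $1$ or $0$ according to the outcome. Such a formula only takes the values $0$ and $1$, and we say that it \emph{holds} when its value is $1$. It is a classical HyperLTL formula, once each state is labelled by the tests that it passes.

For use in Section~\ref{sec:exact} only, we allow one more atom, $\tick$. It is interpreted under a set $c\subseteq\N$, independent of the traces, and holds at position $n$ iff $n\in c$. We identify $c$ with its characteristic word. The next statement is the usual model checking algorithm for HyperLTL~\cite{CFK14,FRS15}, with one propositional variable as in~\cite{Rabe16}.

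\begin{proposition}\label{prop:boolean}
Given $\K$ and a closed Boolean formula $\theta$, one can build an NBA that accepts exactly the sets $c$ under which $\theta$ holds in $\K$. Its size is bounded by a tower of exponentials in $|\K|+|\theta|$, of height linear in the alternation depth. In particular, if $\tick$ does not occur in $\theta$, one can decide whether $\theta$ holds in $\K$.
\end{proposition}
\begin{proof}
If $\theta$ has $r$ variables, its quantifier-free part is a classical LTL formula over the finite alphabet $(\W^{\AP})^r\times\{0,1\}$. Translate it into an NBA, and eliminate the quantifier blocks from the inside out. For an existential block, restrict the corresponding components to $\Traces(\K)$ by a product with copies of $\K$, then project them away. For a universal block, do the same between two complementations. Each block costs at most two exponentials.
\end{proof}

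\section{Propositional quality for HyperLTL}\label{sec:prop}

The logic \HLprop has a connective $f(\phi_1,\dots,\phi_k)$ for each function $f\colon[0,1]^k\to[0,1]$ in a finite set that includes $\true$, $\neg$ and $\lor$. It is evaluated by applying $f$ to the values of its arguments. We assume that the numbers obtained from weights by these functions can be effectively compared with each other and with rationals.

Define finite sets $V(\psi)$ by
\begin{gather*}
V(p_\pi)=\W,\qquad V(f(\phi_1,\dots,\phi_k))=f\big(V(\phi_1)\times\dots\times V(\phi_k)\big),\qquad V(\X\phi)=V(\phi),\\
V(\phi_1\U\phi_2)=V(\phi_1)\cup V(\phi_2),\qquad V(\exists\pi\,\psi)=V(\forall\pi\,\psi)=V(\psi).
\end{gather*}
A non-empty finite set contains its supremum and its infimum. Hence, by induction, all values of $\psi$ lie in $V(\psi)$ and all suprema and infima in the semantics are attained. This fact is used in~\cite{ABK16,GMTlong} to translate formulas into Boolean ones. When only thresholds are translated, the quantifier prefix can be kept.

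\begin{lemma}\label{lem:prop}
For every \HLprop formula $\psi$ and number $v$, there is a Boolean formula $\psi^{>v}$ with the same quantifier prefix that holds at $(\Pi,n)$ iff $\sem\psi(\Pi,n)>v$.
\end{lemma}
\begin{proof}
Let $p_\pi^{>v}$ be the test $(p_\pi>v)$, and let the translation commute with $\X$, $\U$, $\exists$ and $\forall$. This is correct because the indicator function of $(v,\infty)$ is non-decreasing, and so commutes with attained suprema and infima. Finally, let
\[f(\phi_1,\dots,\phi_k)^{>v}=\bigvee_{\substack{d\in V(\phi_1)\times\dots\times V(\phi_k)\\ f(d)>v}}\ \bigwedge_{i=1}^k\big(\phi_i^{>d_i'}\land\neg\phi_i^{>d_i}\big),\]
where $d_i'$ is the predecessor of $d_i$ in $V(\phi_i)\cup\{-1\}$. By induction, the $i$-th conjunct says that $\phi_i$ has value $d_i$.
\end{proof}

\begin{theorem}[\cite{GMTlong}]
Given $\K$, a closed \HLprop formula $\psi$ and a rational $v$, one can decide whether $\sem\psi_\K\le v$ and whether $\sem\psi_\K\ge v$. Each question reduces to Boolean model checking with the same alternation depth.
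\end{theorem}
\begin{proof}
The construction of Lemma~\ref{lem:prop} is effective. The first inequality is true iff $\psi^{>v}$ fails in $\K$, which Proposition~\ref{prop:boolean} decides. For the second, use the dual formula and $1-v$.
\end{proof}

\section{Temporal quality for HyperLTL}

\subsection{Definitions and examples}

A \emph{discounting sequence} is a computable decreasing sequence $\eta=(\eta_i)_{i\in\N}$ of rationals in $(0,1]$ with limit $0$. The logic \HLtemp adds to HyperLTL an operator $\U_\eta$ for each $\eta$ in a finite set of such sequences, with the semantics
\begin{equation}\label{eq:sem}
\sem{\phi_1\U_\eta\phi_2}(\Pi,n)=\sup_{i\ge0}z_i,
\qquad\text{where } z_i=\min\{\eta_0x_0,\dots,\eta_{i-1}x_{i-1},\eta_iy_i\}.
\end{equation}
Note that $z_i\le\eta_i$. We write $\F_\eta\phi$ for $\true\U_\eta\phi$, and $\G_\eta\phi$ for $\neg\F_\eta\neg\phi$.

\begin{example}\label{ex:NI}
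The discounted non-inference property of~\cite{GMTlong} is
\[\forall\pi\,\exists\pi'\quad\G\dummy(\pi')\land\G_\eta\same(\pi,\pi').\]
With weights in $\{0,1\}$, the second conjunct has value $1-\eta_i$ if the public information first differs at position $i$, and value $1$ if it never does.
\end{example}

\begin{definition}[\cite{GMTlong}]
An algorithm solves \emph{model checking with non-equality promise} if, given $\K$, a closed \HLtemp formula $\psi$ and a rational $v\in[0,1]$, it answers yes when $\sem\psi_\K>v$ and no when $\sem\psi_\K<v$. Either answer is allowed when $\sem\psi_\K=v$.
\end{definition}

\subsection{Promise model checking}\label{sec:promise}

\subparagraph*{Rounding}
We turn the requirement of the promise problem into an invariant. It is stated for intervals with a view to Section~\ref{sec:exact}; the present section only needs single points.

\begin{definition}
A bit $b\in\{0,1\}$ \emph{rounds} a number $x\in[0,1]$ at an interval $J=[a,a']$ if $x>a'$ implies $b=1$, and $x<a$ implies $b=0$. When $J=\{v\}$, we say that $b$ rounds $x$ at $v$.
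\end{definition}

\begin{lemma}\label{lem:round}
Rounding has the following properties.
\begin{enumerate}
\item If $b$ rounds $x$ at $J$, then $1-b$ rounds $1-x$ at $1-J$, and $b$ rounds $\lambda x$ at $\lambda J$ for all $\lambda\in(0,1]$.
\item If $b_i$ rounds $u_i$ at $J$ for all $i$ in a non-empty set, then $\sup_i b_i$ rounds $\sup_i u_i$ at $J$, and $\inf_i b_i$ rounds $\inf_i u_i$ at $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 is immediate. If $\sup_i u_i>a'$, then some $u_i$ exceeds $a'$, so some $b_i$ is $1$. If $\sup_i u_i<a$, then every $u_i$ is below $a$, so every $b_i$ is $0$. Infima follow by item~1.
\end{proof}

\subparagraph*{Translation into Boolean formulas}
For a \HLtemp formula $\psi$ and a rational $v\in(0,1)$, define the Boolean formula $\rd\psi v$ by
\begin{align*}
\rd{\true}v&=\true & \rd{p_\pi}v&=(p_\pi>v)\\
\rd{\neg\phi}v&=\neg\rd\phi{1-v} & \rd{\X\phi}v&=\X\rd\phi v\\
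\rd{\phi_1\lor\phi_2}v&=\rd{\phi_1}v\lor\rd{\phi_2}v & \rd{\phi_1\U\phi_2}v&=\rd{\phi_1}v\U\rd{\phi_2}v\\
\rd{\exists\pi\,\psi}v&=\exists\pi\,\rd\psi v & \rd{\forall\pi\,\psi}v&=\forall\pi\,\rd\psi v
\end{align*}
and
\begin{equation}\label{eq:unfold}
\rd{\phi_1\U_\eta\phi_2}v=\bigvee_{i\,:\,\eta_i>v}\Big(\X^i\rd{\phi_2}{v/\eta_i}\land\bigwedge_{j<i}\X^j\rd{\phi_1}{v/\eta_j}\Big).
\end{equation}
Since $\eta$ decreases to $0$, the indices with $\eta_i>v$ form a finite initial segment of $\N$, which can be computed. Every threshold on a right-hand side is again a rational in $(0,1)$. Thus $\rd\psi v$ is well defined and computable.

\begin{lemma}\label{lem:main}
For all $\psi$, rational $v\in(0,1)$, $\Pi$ and $n$, the truth value of $\rd\psi v$ at $(\Pi,n)$ rounds $\sem\psi(\Pi,n)$ at $v$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. The cases of $\true$, $p_\pi$ and $\X$ are clear, and negation is item~1 of Lemma~\ref{lem:round}. For $\lor$, $\U$, $\exists$ and $\forall$, the formula and its translation are evaluated by the same suprema and infima, so item~2 applies.

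For $\phi_1\U_\eta\phi_2$, consider the terms $z_i$ of~\eqref{eq:sem}. Suppose that $\eta_i>v$. By induction and item~1, the conjuncts of the $i$-th disjunct of~\eqref{eq:unfold} round the numbers $\eta_iy_i$ and $\eta_jx_j$ at $v$. By item~2, this disjunct rounds their minimum $z_i$ at $v$. If instead $\eta_i\le v$, then $z_i\le v$, so the bit $0$ rounds $z_i$ at $v$. Taking the supremum over all $i$ concludes, by item~2.
\end{proof}

\begin{theorem}[\cite{GMTlong}]\label{thm:promise}
Model checking of \HLtemp with non-equality promise is decidable. For $0<v<1$, it reduces to emptiness of an NBA whose size is bounded by a tower of exponentials in $|\K|+|\rd\psi v|$, of height linear in the alternation depth of $\psi$.
\end{theorem}
\begin{proof}
Answer yes if $v=0$, and no if $v=1$. Otherwise, answer yes iff $\rd\psi v$ holds in $\K$. This is correct by Lemma~\ref{lem:main}. Proposition~\ref{prop:boolean} gives the algorithm and the bound, since $\rd\psi v$ has the same quantifier prefix as $\psi$.
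\end{proof}

\begin{example}
Take the formula of Example~\ref{ex:NI} with $\eta_i=2^{-i}$ and $v=9/10$. The until operator inside $\G_\eta$ receives the threshold $1/10$, and $\eta_i>1/10$ iff $i\le3$. With weights in $\{0,1\}$, the translation is thus equivalent to $\forall\pi\,\exists\pi'\ \G\dummy(\pi')\land\bigwedge_{i\le3}\X^i\same(\pi,\pi')$.
\end{example}

\begin{remark}
The growth from $\psi$ to $\rd\psi v$ is independent of $\K$ and of the quantifiers. It depends on how fast the discounting sequences decay, as does the size of the automata from which~\cite{GMTlong} starts. For a fixed finite set of sequences $\eta_i=\lambda^i$, it is at most exponential. Indeed, a threshold with denominator $q$ produces $O(\log q)$ disjuncts in~\eqref{eq:unfold}, and new thresholds with denominators $q^{O(1)}$. If $v$ has $\ell$ bits and discounted operators are nested to depth $d$, each unfolding therefore has at most $2^{O(d)}\ell$ disjuncts, and $|\rd\psi v|\le|\psi|\cdot(2^d\ell)^{O(d+1)}$.
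\end{remark}

\subsection{Exact model checking}\label{sec:exact}

To decide whether $\sem\psi_\K>v$ without a promise, we round slightly above $v$. We do not know in advance how small the offset must be, and we let the atom $\tick$ control it.

\subparagraph*{Signed thresholds and clocks}
A \emph{signed threshold} $\tau$ is a symbol $v^+$ with $0\le v<1$, or $v^-$ with $0<v\le1$, where $v$ is rational. We read $x>v^+$ as $x>v$, and $x>v^-$ as $x\ge v$. We put
\[1-v^\pm=(1-v)^\mp,\qquad v^\pm/\lambda=(v/\lambda)^\pm\quad\text{for rational $\lambda\in(0,1]$ with $\lambda>v^\pm$.}\]
Both are again signed thresholds. The clauses of Section~\ref{sec:promise} thus make sense with $\tau$ in place of $v$, with one exception: the disjunction~\eqref{eq:unfold} is infinite when $\tau=0^+$. We define $\rd\psi\tau$ by those clauses, except that, with $\theta_k=\rd{\phi_k}{0^+}$,
\begin{equation}\label{eq:prompt}
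\rd{\phi_1\U_\eta\phi_2}{0^+}=(\theta_1\U\theta_2)\land\Big((\neg\tick)\U\big(\theta_2\lor\X((\neg\tick)\U\theta_2)\big)\Big).
\end{equation}

A \emph{clock} is an infinite set $c\subseteq\N$. Let $n+h_c(n)$ be the second smallest element of $c\cap[n,\infty)$. Under $c$, the second conjunct of~\eqref{eq:prompt} holds at position $n$ iff $\theta_2$ holds somewhere in $[n,n+h_c(n)]$. By considering the first position from $n$ on where $\theta_2$ holds, we see that~\eqref{eq:prompt} has the same truth value at $n$ as
\begin{equation}\label{eq:horizon}
\bigvee_{i\le h_c(n)}\Big(\X^i\theta_2\land\bigwedge_{j<i}\X^j\theta_1\Big).
\end{equation}
Let $m(c)=\min_n h_c(n)\ge1$ and $M(c)=\sup_n h_c(n)$. We call $c$ \emph{bounded} if $M(c)$ is finite. Every clock that is a lasso is bounded. This includes the set $k\N$ of multiples of $k\ge1$, for which $m(k\N)=k$.

\subparagraph*{Windows}
A \emph{$v^+$-window} is a family $J=(J_c)$ of compact intervals, indexed by the bounded clocks, such that $J_c\subset(v,\infty)$ for all $c$, and both endpoints of $J_c$ tend to $v$ as $m(c)\to\infty$. A \emph{$v^-$-window} is defined likewise, with $J_c\subset(-\infty,v)$. Operations on windows are performed clock by clock. We need three facts.
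\begin{description}
\item[(a)] If $J$ is a $(1-\tau)$-window, then $1-J$ is a $\tau$-window. If $J$ is a $(\tau/\lambda)$-window, then $\lambda J$ is a $\tau$-window.
\item[(b)] The convex hull of finitely many $\tau$-windows is a $\tau$-window. Moreover, enlarging an interval preserves rounding.
\item[(c)] For each $x\in[0,1]$, there is a $\tau$-window $J$ such that the truth value of $x>\tau$ rounds $x$ at every $J_c$.
\end{description}
The first two follow from the definitions. For the third, with $\tau=v^\pm$, take $J_c=\{v\pm g/m(c)\}$, where $g=|x-v|/2$ if $x\ne v$, and $g=1$ otherwise.

\begin{lemma}\label{lem:window}
Fix $\K$. For every \HLtemp formula $\psi$ and signed threshold $\tau$, there is a $\tau$-window $J$ such that, for all bounded clocks $c$ and all $\Pi$ and $n$, the truth value of $\rd\psi\tau$ at $(\Pi,n)$ under $c$ rounds $\sem\psi(\Pi,n)$ at $J_c$.
\end{lemma}
\begin{proof}
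We use induction on $\psi$.
\begin{itemize}
\item For $\true$ and $p_\pi$, apply (c) to each element of the finite set $\W\cup\{1\}$ and take the hull.

\item For negation, use (a) and item~1 of Lemma~\ref{lem:round}.

\item For $\lor$, $\X$, $\U$, $\exists$ and $\forall$, take the hull of the windows of the immediate subformulas. It does not depend on $\Pi$ or $n$, so item~2 of Lemma~\ref{lem:round} applies.

\item Consider $\phi_1\U_\eta\phi_2$ with $\tau\ne0^+$. Let $N$ be the least index for which $\eta_N>\tau$ fails. For $k\in\{1,2\}$ and $i<N$, let $J^{k,i}$ be the window given by induction for $\phi_k$ and $\tau/\eta_i$. Let $J$ be the hull of the windows $\eta_iJ^{k,i}$ and of the window given by (c) for $x=\eta_N$. It is a $\tau$-window by (a) and (b).

For $i<N$, the $i$-th disjunct of~\eqref{eq:unfold} rounds $z_i$ at $J_c$, by Lemma~\ref{lem:round}. For $i\ge N$, the bit $0$ rounds $\eta_N$ at $J_c$, and hence also rounds $z_i\le\eta_N$. Take the supremum over $i$.

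\item Consider $\phi_1\U_\eta\phi_2$ with $\tau=0^+$. By induction and (b), one $0^+$-window $([a_c,a'_c])_c$ serves for both $\phi_1$ and $\phi_2$. Put
\[J_c=\big[\,\eta_{M(c)}\,a_c,\ \max\{a'_c,\eta_{m(c)}\}\,\big].\]
The left endpoint is positive and the right one tends to $0$ as $m(c)\to\infty$, so $J$ is a $0^+$-window.

For $j\le h_c(n)$ we have $\eta_{M(c)}\le\eta_j\le1$, and thus $\eta_j[a_c,a'_c]\subseteq J_c$. By Lemma~\ref{lem:round}, the $i$-th disjunct of~\eqref{eq:horizon} therefore rounds $z_i$ at $J_c$, for each $i\le h_c(n)$. For $i>h_c(n)$ we have $z_i\le\eta_{m(c)}$, so the bit $0$ rounds $z_i$ at $J_c$. Take the supremum over $i$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:exact}
Given $\K$, a closed \HLtemp formula $\psi$ and a rational $v\in[0,1]$, one can decide which of $\sem\psi_\K>v$, $\sem\psi_\K=v$ and $\sem\psi_\K<v$ holds. The automata involved have size bounded by a tower of exponentials in the sizes of $\K$ and of the translated formulas, of height linear in the alternation depth of $\psi$.
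\end{theorem}
\begin{proof}
By duality, it suffices to decide whether $\sem\psi_\K>v$, and we may assume that $v<1$. Let $C$ be the set of clocks under which $\rd\psi{v^+}$ holds in $\K$. An NBA for $C$, of the announced size, is obtained from Proposition~\ref{prop:boolean} by requiring in addition infinitely many letters $1$. We claim that $\sem\psi_\K>v$ iff $C\ne\emptyset$. Let $J$ be the $v^+$-window of Lemma~\ref{lem:window}.

If $\sem\psi_\K>v$, then $\sem\psi_\K>\max J_{k\N}$ for large $k$, and so $k\N\in C$. Conversely, if $C$ is non-empty, it contains a lasso $c$, which is a bounded clock. The bit $1$ then rounds $\sem\psi_\K$ at $J_c$, whence $\sem\psi_\K\ge\min J_c>v$.
\end{proof}

The windows serve only in the proof: the algorithm computes $\rd\psi{v^+}$ and tests an NBA for emptiness.

\begin{example}
Let $\K$ generate all traces over one proposition $p$ with weights in $\{0,1\}$, and let $\psi=\forall\pi\,(\G\F_\eta p_\pi\lor\F\G\neg p_\pi)$. This formula is used in~\cite{GMTlong} to show that the automata built there do not decide the exact problem: $\sem\psi_\K=0$, although the quantifier-free part is positive on every lasso. The formula $\rd\psi{0^+}$ says that, on each trace with infinitely many $p$ and from each position, $p$ occurs no later than the second tick. Whatever the clock, the trace that carries $p$ exactly at every third tick violates this. Hence $C=\emptyset$, as required.
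\end{example}

\section{Conclusion}

Promise model checking of \HLtemp reduces to Boolean HyperLTL model checking because rounding is preserved by suprema and infima. With signed thresholds and one clock shared by all traces, the same translation decides the exact problem, for all computable rational discounting sequences.

The argument uses that every operator of \HLtemp is built from suprema, infima, complement and scaling. It does not extend to the average of two discounted formulas, since a threshold on an average does not determine thresholds on its arguments. We therefore leave open the question, raised in~\cite{GMTlong}, of promise model checking for the combination of propositional and temporal quality.

\end{document}
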